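```latex
\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}
\setlist[enumerate]{label=(\alph*),leftmargin=2.4em}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\rad}{rad}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ups}{\Upsilon}
\newcommand{\CS}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Double/Debiased Machine Learning for Misspecified GMM\\ without Smoothness or Identification}
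\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{kang} gives uniformly valid double/debiased machine learning (DML) inference on the estimand of a possibly misspecified GMM model whose moment functions are linear, strongly identifying and fixed in number. We remove these three restrictions. Our confidence set uses an orthogonal score for differences of the GMM criterion, which involves no Jacobian. It is uniformly valid when the moment functions are discontinuous, when the estimand is weakly identified, non-unique or on the boundary, and with $o(N/\log N)$ moments and an estimated weighting matrix. In the linear, strongly identified case it reproduces Kang's interval to first order. We also find the optimal radius of a misspecification-robust confidence set, as a function of the strength of identification, the degree of misspecification, the number of moments and their smoothness. Our set attains it without knowing these quantities, and in models without a first step the lower bound holds at every regular distribution. In instrumental variable quantile regression with strong instruments, robust root-$N$ inference is possible if and only if the moment conditions fail by $O(N^{-1/4})$ and there are $O(N^{1/2})$ instruments.
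\medskip

\noindent\textbf{Keywords:} misspecified GMM, double/debiased machine learning, non-smooth moments, weak identification, many moments, optimal confidence sets.

\noindent\textbf{JEL Classification:} C12, C14, C26, C36.
\end{abstract}

\section{Introduction}\label{sec:intro}

Over-identified moment conditions rarely hold exactly. When they fail, the generalized method of moments \citep[GMM,][]{hansen} estimates a minimizer of the population criterion, and its standard errors must allow for the noise in the Jacobian and in the weighting matrix \citep{hallinoue,hansenlee}. \citet{kang} turns these corrections into a Neyman orthogonal score and combines it with double/debiased machine learning \citep[DML,][]{ccddhnr,ceinr}. The main result of that paper, its Theorem~2, is a confidence interval for the GMM estimand that is uniformly valid whether or not the moment conditions hold. It assumes a fixed number of moment functions, linear in the parameter, whose Jacobian has singular values bounded away from zero. Its Theorem~5 extends the conclusion to differentiable moment functions with a unique, well-separated estimand.

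However, that score contains the derivative of the moment function, so it does not exist for quantile moments, which DML does allow under correct specification. The difficulty is real, since misspecified GMM estimators with discontinuous moments converge at the rate $N^{-1/3}$ \citep{hongli}. The identification conditions are also restrictive. Instruments are often weak or numerous, and a misspecified non-linear criterion can have several minimizers even when the instruments are strong.

This paper gives one procedure for all of these cases. It starts from the fact that a minimizer $\theta_0$ of the criterion $Q$ satisfies $Q(\theta_0)-Q(t)\le0$ for every $t$. Unlike the first-order condition, this requires no smoothness or identification. We construct an orthogonal score for the difference, estimate its mean on several batches of the data, and compare each candidate $\theta$ with three other points: two close neighbours and a preliminary estimate. There are three main results.

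First, the resulting set covers every minimizer of $Q$ with at least the nominal probability, uniformly over a class of distributions (Theorem~\ref{thm:valid}). The class is defined by moment, non-degeneracy and first-step conditions only. The number of moments $d_m$ can be as large as $o(N/\log N)$.

Second, nothing is lost to first order in the regular case (Theorem~\ref{thm:linear}). The assumptions of \citet[Theorem~2]{kang} imply ours, and under them the end points of our interval agree with Kang's up to $o_P(N^{-1/2})$. For a vector parameter, the agreement uses a consistent preliminary estimate of one direction.

Third, we determine how small a robust confidence set can be. Let $g$ measure the strength of identification, let $\Delta$ be the norm of the population moment at the estimand, and suppose that a change of size $h$ in the parameter changes the moment function by $h^\kappa$ in $L^2$. Thus $\kappa=1$ for smooth moments and $\kappa=1/2$ for quantile moments. The optimal radius is of order
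\begin{equation}\label{eq:rate}
r_N:=\frac1{g\sqrt N}+\bigg(\frac{\Delta+\sqrt{d_m/N}}{g^2\sqrt N}\bigg)^{1/(2-\kappa)} .
\end{equation}
Our set attains $r_N$ without knowledge of $(g,\Delta,\kappa)$ (Theorem~\ref{thm:upper}). Even in the absence of a first step, no valid set does better at any regular distribution (Theorem~\ref{thm:lower}). In particular, under fixed misspecification the root-$N$ conclusion of \citet{kang} cannot be extended to any $\kappa<1$. With quantile moments and $d_m/\sqrt N\to\infty$, the root-$N$ rate is lost even at correctly specified distributions.

As an application, we give primitive conditions for an instrumental variable (IV) quantile model whose controls are handled by machine learning.

Our work draws on two literatures. The first studies irregular GMM problems. \citet{hongli} obtain the cube-root limit of misspecified non-smooth GMM and a bootstrap for it, with a fixed number of moments, a unique and strongly identified estimand, and no machine learning first step; see also \citet{kanglee}. \citet{kleibergenzhan} allow weak identification together with misspecification for the continuously updated estimand. \citet{vestre} and \citet{ivrobust} do so for the two-stage least squares estimand, and \citet{yap} treats a jackknife estimand conditional on many instruments. These four papers use derivatives or linearity. \citet{neweywindmeijer} and \citet{wangchanye} study many weak moments under correct specification. The rate \eqref{eq:rate} contains the cube-root rate and the many-weak-moment rate as special cases. We know of no earlier validity result of this scope, and of no earlier lower bound of the form \eqref{eq:rate}.

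The second literature supplies our tools. Comparing a candidate with an estimate from another part of the sample goes back at least to \citet{robinsvdv}. The closest method is that of \citet{takatsu}, who use such comparisons for adaptive inference in irregular M-estimation. Their criterion is the mean of a loss function. The GMM criterion is not of that form, and a comparison with a preliminary estimate alone does not give the efficient interval. We take the $t$-test across batches from \citet{ibragimov}, and the idea of localizing before testing in an efficient direction from \citet{chaudhurizivot}. Estimating an inverse matrix through a Neumann series with independent factors is also known \citep{agarwal,lmnr,kongvaliant,changk}. The upper bound uses envelope conditions of the kind introduced by \citet{kimpollard}. The lower bound combines the pointwise reasoning of \citet{low} with the mixture method described in \citet{ingster}.

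Section~\ref{sec:score} constructs the score, and Section~\ref{sec:dml} defines the confidence set and states the first two results. Section~\ref{sec:rate} gives the optimal rate, Section~\ref{sec:ivqr} treats the IV quantile model, and Section~\ref{sec:conc} concludes. The proofs are in Appendix~\ref{app:proofs}.

The data $(W_i)_{i=1}^N$ are independent copies of $W$, with law $P\in\mathcal P_N$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_q$ for the $L^q$ norm. For a random vector or matrix $X$, let
\[
[X]_q:=\sup_{\|u\|=\|v\|=1}\|u'Xv\|_q .
\]
In a fixed dimension this is equivalent to the usual $L^q$ norm. The constants $q>2$, $0<c_0\le c_1$ and $C\geq 1$ are fixed, and $\delta_N\ge N^{-1/2}$ tends to zero. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on the fixed constants in the assumptions. Suprema and minimizers of random functions are assumed to be measurable.

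\section{Orthogonal scores for the GMM criterion}\label{sec:score}

Let $\psi(w,\theta,\eta)\in\R^{d_m}$ be a moment function and $\zeta(w,\eta)$ a symmetric $d_m\times d_m$ weight function, where $\theta\in\Theta\subset\R^{d_\theta}$. The dimension $d_\theta$ is fixed, while $d_m$ and the functions may depend on $N$. The nuisance parameter $\eta$ collects all first-step functions, which may be indexed by $\theta$, and has true value $\eta_0$. Write $\psi_\eta(\theta)=\psi(W,\theta,\eta)$ and $\zeta_\eta=\zeta(W,\eta)$, and define
\[
m_\eta(\theta):=\E[\psi_\eta(\theta)],\qquad \Omega_\eta:=\E[\zeta_\eta],\qquad \Ups_\eta:=\Omega_\eta^{-1},\qquad Q_\eta(\theta):=m_\eta(\theta)'\Ups_\eta m_\eta(\theta).
\]
\emph{We drop the subscript when $\eta=\eta_0$.} The set of GMM estimands is
\[
\Theta_0(P):=\argmin_{\theta\in\Theta}Q(\theta).
\]
The model is misspecified when the minimum is positive.

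\subsection{The robust score for differentiable moments}

Suppose that $\psi$ is differentiable at an interior estimand $\theta_0$, and let $G:=\partial_{\theta'}m(\theta_0)$. The score of \citet[Theorem~1]{kang}, evaluated at the true values, is
\begin{equation}\label{eq:kang}
\psi^*:=G'\Ups\psi(\theta_0)+\big(\partial_{\theta'}\psi(\theta_0)\big)'\Ups m(\theta_0)-G'\Ups\zeta\Ups m(\theta_0).
\end{equation}
It is an orthogonal version of the first-order condition $G'\Ups m(\theta_0)=0$. Its second term needs the derivative of $\psi$ itself, and smoothness of $m$ is not enough.

\subsection{A score without derivatives}

For a pair $(\theta,t)$ of parameter values, put $\psi^\pm_\eta:=\psi_\eta(\theta)\pm\psi_\eta(t)$ and $m^\pm_\eta:=\E[\psi_\eta^\pm]$. Then
\[
\Lambda_\eta:=(m^-_\eta)'\Ups_\eta m^+_\eta=Q_\eta(\theta)-Q_\eta(t).
\]
We introduce two further nuisance vectors $x=(x^-,x^+)$, whose true values are $v^\pm:=\Ups m^\pm$, and define the \emph{comparison score}
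\[
\varphi(x,\eta):=(x^+)'\psi^-_\eta+(x^-)'\psi^+_\eta-(x^-)'\zeta_\eta x^+,\qquad \varphi:=\varphi\big((v^-,v^+),\eta_0\big).
\]

\begin{proposition}[The comparison score]\label{prop:score}
For all $x$ and $\eta$ with $\Omega_\eta$ invertible,
\begin{equation}\label{eq:identity}
\Lambda_\eta=\E[\varphi(x,\eta)]+(m^-_\eta-\Omega_\eta x^-)'\,\Ups_\eta\,(m^+_\eta-\Omega_\eta x^+).
\end{equation}
In particular, $\E[\varphi]=Q(\theta)-Q(t)$. If the Gateaux derivatives of $m^\pm_\eta$ and $\Omega_\eta$ vanish at $\eta_0$, then those of $\E[\varphi(x,\eta)]$ in $(x,\eta)$ vanish at the true values. If $\psi$ and $m$ are differentiable at $\theta_0$, then for the pair $(\theta_0+hu,\theta_0)$ we have $\varphi/(2h)\to u'\psi^*$ as $h\to0$.
\end{proposition}

Thus \eqref{eq:kang} is the limit of a comparison with a close neighbour. A difference quotient is a biased substitute for a derivative, but at a minimizer the sign of a one-sided difference is known for every step size. Validity will therefore need no bound on this bias.

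\section{DML estimation and inference}\label{sec:dml}

\subsection{The confidence set}

With weak or many moments, the product term in \eqref{eq:identity} is not negligible for plug-in estimates of $v^\pm$. We therefore estimate the three factors of $Q$ on separate data, each almost without bias. The comparison score is the linear term of the resulting statistic (Lemma~\ref{lem:batch}).

The construction uses a fixed number of folds $K\ge2$, a number of batches $B$ that is a multiple of $2K$, an integer $M$ and a scale $\gamma>0$. We assume throughout that
\begin{equation}\label{eq:tuning}
\gamma\le\frac1{2c_1},\qquad \gamma M\ge\frac{8\log N}{c_0},\qquad B^3\le N,\qquad \varepsilon_N^2:=\frac{d_mBM}{N}\to0,
\end{equation}
where $c_0$ and $c_1$ will bound the eigenvalues of $\Omega$. Whenever $d_m\log N=o(N)$, these conditions can be met with $B\to\infty$. Letting $\gamma\to0$ and $\gamma M/\log N\to\infty$ slowly avoids the need to know $c_0$ and $c_1$. We ignore rounding, which discards $O(BM)=o(N)$ observations and affects no statement.

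For numbers $(y_b)_{b\in\cJ}$, let $\ave_{\cJ}y_b$ be their mean and $\sd_{\cJ}y_b$ their standard deviation with divisor $|\cJ|$. No subscript means $\cJ=\{1,\dots,B\}$. Let $h_N:=N^{-2/3}$, and let $z_a$ be the $1-a/2$ quantile of the standard normal law.

\begin{definition}[DML by criterion comparison]\label{def:cs}
Fix a level $a\in(0,1)$ and a unit vector $u\in\R^{d_\theta}$ that is non-random or independent of the sample.
\begin{enumerate}
\item Split the sample into $K$ equal folds, and construct $\widehat\eta_k$ from the observations outside fold $k$. In fold $k$, evaluate $\psi$ and $\zeta$ at $\widehat\eta_k$. Split each fold into $B/K$ batches of size $n:=N/B$, and each batch into three equal parts.
\item Split each part into $M$ equal blocks, with block averages $\bar\zeta_1,\dots,\bar\zeta_M$ indexed modulo $M$. Let $\widehat\Ups$ be the symmetric part of
\[
\frac\gamma M\sum_{i=1}^M\sum_{k=0}^M\ \prod_{j=1}^k\big(I-\gamma\bar\zeta_{i+j}\big).
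\]
\item In batch $b$, let $\bar\psi_i(\theta)$ and $\widehat\Ups_i$ be the average moment function and the matrix in (b) for part $i$. Summing over the permutations $(i,j,k)$ of $(1,2,3)$, set
\[
\widehat Q_b(\theta):=\frac16\sum_{(i,j,k)}\bar\psi_i(\theta)'\widehat\Ups_j\bar\psi_k(\theta),\qquad \widehat\Lambda_b(\theta,t):=\widehat Q_b(\theta)-\widehat Q_b(t).
\]
\item Divide the batches of the first fold into halves $\cJ_1$ and $\cJ_2$. Let the preliminary estimator $\widetilde\theta$ minimize $\ave_{\cJ_1}\widehat Q_b$, and let the point estimator $\widehat\theta$ minimize $\ave\widehat Q_b$, over $\Theta$ and up to an error $N^{-2}$. If a criterion is unbounded below, use a fixed point of $\Theta$.
\item Let $\CS_N$ consist of all $\theta\in\Theta$ such that
\begin{align}
\ave\widehat\Lambda_b(\theta,t)&\le z_aB^{-1/2}\sd\widehat\Lambda_b(\theta,t)&&\text{for each }t\in\{\theta\pm h_Nu\}\cap\Theta,\label{eq:near}\\
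\ave_{\cJ_2}\widehat\Lambda_b(\theta,\widetilde\theta)&\le\sd_{\cJ_2}\widehat\Lambda_b(\theta,\widetilde\theta)&&\text{if }\|\theta-\widetilde\theta\|\ge h_N.\label{eq:far}
\end{align}
For a unit vector $\ell$, let $\mathrm{CI}_N$ be the smallest closed interval containing $\{\ell'\theta:\theta\in\CS_N\}$.
\end{enumerate}
\end{definition}

The two comparisons in \eqref{eq:near} each have level $a/2$, and they determine the end points in regular problems. The comparison \eqref{eq:far} has vanishing level as $B\to\infty$, and it determines the rate in general.

\subsection{Uniform validity}

Each assumption is imposed for all $N$ and all $P\in\mathcal P_N$.

\begin{assumption}[First step and weighting]\label{ass:weight}
With probability at least $1-\delta_N$, every $\widehat\eta_k$ lies in a set $T_N$ that contains $\eta_0$. The eigenvalues of $\Omega$ lie in $[c_0,c_1]$, $[\zeta]_q\le C$, and $[\zeta_\eta-\zeta]_2\le\delta_N$ for all $\eta\in T_N$.
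\end{assumption}

For a pair of parameter values, the size of the increment and the noise level of the comparison are
\[
\omega:=[\psi^-]_2,\qquad \varsigma:=\|m^-\|+\omega\|m^+\|+\omega\sqrt{d_m/N}.
\]
With $e_i^\pm:=\psi^\pm(W_i)-m^\pm$, the first- and second-order variances are
\[
V_1:=\Var(\varphi),\qquad V_2:=\Var\big((e_1^-)'\Ups e_2^++(e_2^-)'\Ups e_1^+\big).
\]

\begin{assumption}[Regularity conditions]\label{ass:pair}
For each $\theta_0\in\Theta_0(P)$, there is a set $\Theta_N\subset\Theta$ that contains the points of $\Theta$ at distance $h_N$ from $\theta_0$, and contains $\widetilde\theta$ with probability at least $1-\delta_N$. The following hold for all $\eta\in T_N$ and all pairs $(\theta_0,t)$ with $t\in\Theta_N$ and $\|t-\theta_0\|\ge h_N$.
\begin{enumerate}
\item $[\psi^+]_q\le C$, $\omega\le C$ and $[\psi^-]_q\le C\omega\,h_N^{1/q-1/2}$.
\item $[\psi^+_\eta-\psi^+]_2\le\delta_N$, $[\psi^-_\eta-\psi^-]_2\le\delta_N\omega$ and $\|m^-_\eta-m^-\|+\omega\|m^+_\eta-m^+\|\le\delta_N\varsigma$.
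\item $|\Lambda_\eta-\Lambda|\le\delta_N\varsigma N^{-1/2}$.
\item Either $V_1\ge c_0\omega^2$, or both $V_1\ge c_0(\|m^-\|+\omega\|m^+\|)^2$ and $V_2\ge c_0\omega^2d_m$.
\end{enumerate}
\end{assumption}

Part (a) allows increments of indicator functions, for which $\omega\asymp h^{1/2}$ and $[\psi^-]_q\asymp h^{1/q}$ at distance $h$. Parts (b) and (c) are the usual consistency and bias conditions of DML, measured against the noise level. Part (c) restricts a scalar, and for orthogonal moment and weight functions \eqref{eq:identity} bounds it by products of first-step errors. The first alternative in (d) corresponds to the non-degeneracy of $\psi^*$ assumed by \citet{kang}. The second can hold with no identification at all, even if $m\equiv0$. Section~\ref{sec:ivqr} verifies the assumption with $\Theta_N=\Theta$.

\begin{theorem}[DML inference without smoothness or identification]\label{thm:valid}
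Suppose Assumptions~\ref{ass:weight} and \ref{ass:pair} hold. If $B\to\infty$, then
\begin{equation}\label{eq:valid}
\liminf_{N\to\infty}\ \inf_{P\in\mathcal P_N}\ \inf_{\theta_0\in\Theta_0(P)}\Pr\nolimits_P(\theta_0\in\CS_N)\ge1-a,
\end{equation}
and hence $\mathrm{CI}_N$ is uniformly valid for $\ell'\theta_0$. If $\Theta_N=\Theta$, then for each $\epsilon>0$ the left side of \eqref{eq:valid} is at least $1-a-\epsilon$ for every sufficiently large fixed $B$.
\end{theorem}

\begin{remark}[Iterated GMM]
If the weight depends on $\theta$, an iterated GMM estimand is a value $\theta_0$ that minimizes $t\mapsto m(t)'\Omega(\theta_0)^{-1}m(t)$. Compute $\widehat\Ups$ in \eqref{eq:near} and \eqref{eq:far} at the tested value $\theta$, and use any weight for $\widetilde\theta$. The proof of Theorem~\ref{thm:valid} involves only the test of $\theta_0$, so it covers every such fixed point at which the assumptions hold. Assumption~\ref{ass:pair}(c) will generally require an orthogonalized weight, as in \citet[Appendix~B]{kang}.
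\end{remark}

\subsection{Linear scores}

The next assumption, together with Assumption~\ref{ass:weight}, is implied by Assumptions~1--3 of \citet{kang}. It is weaker in that $d_m$ may grow. Taking $\Theta=\R^{d_\theta}$ does not change an interior estimand, because $Q$ is a convex quadratic.

\begin{assumption}[Linear scores and strong identification]\label{ass:linear}
$\Theta=\R^{d_\theta}$ and $\psi_\eta(\theta)=\psi^b_\eta+\psi^a_\eta\theta$. With $G_\eta:=\E[\psi^a_\eta]$, the singular values of $G$ lie in $[c_0,c_1]$, and $\Sigma:=\E[\psi^*\psi^{*\prime}]\succeq c_0I$. Moreover $[\psi(\theta_0)]_q\vee[\psi^a]_q\le C$, and for all $\eta\in T_N$,
\begin{gather*}
[\psi_\eta(\theta_0)-\psi(\theta_0)]_2\vee[\psi^a_\eta-\psi^a]_2\le\delta_N,\\
\|m_\eta(\theta_0)-m(\theta_0)\|+\|m(\theta_0)\|\big(\|G_\eta-G\|+\|\Omega_\eta-\Omega\|\big)\le\delta_NN^{-1/2}.
\end{gather*}
\end{assumption}

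\begin{theorem}[No first-order loss for linear scores]\label{thm:linear}
Suppose Assumptions~\ref{ass:weight} and \ref{ass:linear} hold and $B\to\infty$. Let $J:=G'\Ups G$ and $\sigma^2:=J^{-1}\Sigma J^{-1}$. Then Assumption~\ref{ass:pair} holds for large $N$, with other constants and another sequence $\delta_N\to0$, and uniformly over $P\in\mathcal P_N$,
\[
\sqrt N(\widehat\theta-\theta_0)=-J^{-1}\frac1{\sqrt N}\sum_{i=1}^N\psi^*(W_i)+o_P(1).
\]
If $d_\theta>1$, suppose also that $B\delta_N^2\to0$ and $u=J^{-1}\ell/\|J^{-1}\ell\|+o_P(B^{-1/2})$ uniformly. Then, again uniformly, the end points of $\mathrm{CI}_N$ are
\[
\ell'\widehat\theta\pm z_a\sqrt{\ell'\sigma^2\ell/N}+o_P(N^{-1/2}).
\]
\end{theorem}

These are the expansion and the interval of \citet[Theorem~2]{kang}, so the coverage tends to exactly $1-a$. For a scalar parameter, as in both applications of that paper, $u=1$. For a vector parameter, $u$ can be computed from a vanishing fraction of the data that is set aside. Any uniformly consistent estimate is enough if $B$ grows slowly, and validity does not depend on its quality.

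\section{The optimal rate}\label{sec:rate}

Let $\theta_0$ be an estimand, $\Delta:=\|m(\theta_0)\|$ and $\Theta(r):=\{\theta\in\Theta:\|\theta-\theta_0\|\le r\}$. The radius of a set $\CS$ is $\rad(\CS):=\sup_{\theta\in\CS}\|\theta-\theta_0\|$, with $\rad(\emptyset)=0$. The exponent $\kappa\in(0,1]$ is fixed, while $g\in(0,1]$ and $\Delta$ may vary with $N$ and $P$. The noise level of a comparison at distance $r$ is
\[
\mu(r):=gr+r^\kappa\big(\Delta+\sqrt{d_m/N}\big).
\]
The rate \eqref{eq:rate} balances it against the curvature $g^2r^2$. Indeed, $\mu(r)/r$ is non-increasing, and substitution gives
\begin{equation}\label{eq:balance}
g^2r_N^2/4\ \le\ \mu(r_N)/\sqrt N\ \le\ g^2r_N^2 .
\end{equation}

\subsection{Upper bound}

A class of functions is of \emph{VC type} with envelope $R$ if, for every finitely supported law $\nu$ and every $\epsilon\in(0,1]$, it is covered by $(C/\epsilon)^C$ balls of radius $\epsilon\|R\|_{L^2(\nu)}$ in $L^2(\nu)$.

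\begin{assumption}[Curvature and complexity]\label{ass:rate}
$\Theta$ has diameter at most $C$. The following hold for all $\eta\in T_N$ and $r\in[N^{-1/2},C]$.
\begin{enumerate}
\item $Q(\theta)-Q(\theta_0)\ge c_0g^2\|\theta-\theta_0\|^2$ on $\Theta$.
\item $\psi_\eta(\theta)=\sum_{l\le C}A_{l,\eta}\,\rho_{l,\eta}(\theta)$, with random vectors $A_{l,\eta}$ and scalar residuals $\rho_{l,\eta}(\theta)$. The classes $\{\rho_{l,\eta}(\theta):\theta\in\Theta\}$ and $\{\rho_{l,\eta}(\theta)-\rho_{l,\eta}(\theta_0):\theta\in\Theta(r)\}$ are of VC type, with envelopes $R$ and $R_r$ such that $[A_{l,\eta}R]_2\le C$ and $[A_{l,\eta}R_r]_2\le Cr^\kappa$.
\item There is a matrix $\Xi$ with $\|\Xi\|_F\le C\mu(r)$ such that $m_\eta(\theta)-m_\eta(\theta_0)\in\{\Xi x:\|x\|\le1\}$ for all $\theta\in\Theta(r)$.
\item $\|m_\eta(\theta_0)\|\le C(\Delta+\sqrt{d_m/N})$, and $|\Lambda_\eta-\Lambda|\le C\mu(r)N^{-1/2}$ for all pairs $(\theta,\theta_0)$ with $\theta\in\Theta(r)$.
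\end{enumerate}
\end{assumption}

For fixed $d_m$, the product form in (b) is no restriction, and (c) says only that $\|m_\eta(\theta)-m_\eta(\theta_0)\|\lesssim\mu(r)$. For growing $d_m$, (b) is the usual form of instruments times residuals, and Section~\ref{sec:ivqr} derives (c) from smoothness of the population moment.

\begin{theorem}[Radius of the confidence set]\label{thm:upper}
Under Assumptions~\ref{ass:weight} and \ref{ass:rate}, for fixed or growing $B$ and uniformly over $P\in\mathcal P_N$,
\[
\rad(\CS_N)+\|\widehat\theta-\theta_0\|=O_P(B^2r_N).
\]
\end{theorem}

\subsection{Lower bound}

For the lower bound we consider models with no first step. We ask a confidence set to be valid only on the neighbourhood
\[
\cN(P):=\{\tilde P:\ 1/2\le d\tilde P/dP\le3/2\}
\]
of a given law $P$, and we measure its size at $P$ itself. The procedure may be designed with knowledge of $P$.

\begin{assumption}[Regular distributions]\label{ass:lower}
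$\psi$ and $\zeta$ do not depend on $\eta$, and $\zeta$ is positive semidefinite. $\Theta$ is compact, has diameter at most $C$, and contains the ball of radius $c_0$ around $\theta_0$. For every pair $(\theta,t)$ in $\Theta$, with $h:=\|\theta-t\|>0$:
\begin{enumerate}
\item $[\psi(\theta)]_q\le C$, $[\psi^-]_2\le Ch^\kappa$ and $[\psi^-]_q\le Ch^{\kappa+1/q-1/2}$.
\item $\Var\big(h^{-\kappa}x'\psi^-+y'\psi^++\tr(H\zeta)\big)\ge c_0(\|x\|^2+\|y\|^2)$ for all vectors $x,y$ and matrices $H$.
\item $c_0gh\le\|m^-\|\le Cgh$, and $Q(\theta)-Q(\theta_0)\le Cg^2\|\theta-\theta_0\|^2$.
\end{enumerate}
\end{assumption}

The assumption says that $\kappa$ and $g$ are the actual smoothness and strength of the moments, and not just bounds on them.

\begin{theorem}[Lower bound at every regular distribution]\label{thm:lower}
Let $(P_N)$ satisfy Assumptions~\ref{ass:weight} and \ref{ass:lower}, with $d_m=o(N)$ and $r_N\to0$. For every $\epsilon>0$ there is $c>0$ such that any confidence sets $\CS$ satisfying \eqref{eq:valid} with $\mathcal P_N=\cN(P_N)$ obey
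\[
\liminf_{N\to\infty}\Pr\nolimits_{P_N}\big(\rad(\CS)\ge c\,r_N\big)\ge1-a-\epsilon .
\]
Moreover, the class $\cN(P_N)$ satisfies Assumptions~\ref{ass:weight} and \ref{ass:pair}, with $\Theta_N=\Theta$ and other constants.
\end{theorem}

By the last statement and Theorem~\ref{thm:valid}, the set $\CS_N$ with nominal level $a/2$ and a large fixed $B$ is among the competitors. Theorem~\ref{thm:upper} then gives the following.

\begin{corollary}[Optimal radius]\label{cor:opt}
Let $(P_N)$ satisfy Assumptions~\ref{ass:weight}, \ref{ass:rate} and \ref{ass:lower}, with $d_m\log N=o(N)$ and $r_N\to0$. Among confidence sets that are uniformly valid on $\cN(P_N)$, the smallest attainable radius at $P_N$ is of exact order $r_N$. If $g\asymp1$, a radius of order $N^{-1/2}$ is attainable if and only if
\[
\Delta^2=O(N^{\kappa-1})\qquad\text{and}\qquad d_m=O(N^\kappa).
\]
\end{corollary}

The bound concerns procedures that assume no smoothness of the perturbation $d\tilde P/dP$. It does not exclude faster rates under such an assumption, as obtained by \citet{horowitz} for the maximum score estimator.

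\section{The IV quantile model}\label{sec:ivqr}

Let $W=(Y,D,X,Z)$, with regressors $D\in\R^{d_\theta}$, controls $X$ and instruments $Z\in\R^{d_m-1}$. In the correctly specified model, $\Pr(Y\le D'\theta)=\tau$ and $\Pr(Y\le D'\theta\mid Z,X)$ does not depend on $Z$ \citep{chernhansen,powell}. We do not impose this. The nuisance parameter is $\eta=(z,F)$, with true values $z_0(X):=\E[Z\mid X]$ and $F_0(X,\theta):=\Pr(Y\le D'\theta\mid X)$. The orthogonal moment function and the weight are
\[
\psi_\eta(\theta)=\begin{pmatrix}1\{Y\le D'\theta\}-\tau\\ (Z-z(X))\big(1\{Y\le D'\theta\}-F(X,\theta)\big)\end{pmatrix},\qquad
\zeta_\eta=\begin{pmatrix}1&0\\0&(Z-z(X))(Z-z(X))'\end{pmatrix}.
\]
Write $\tilde Z:=Z-z_0(X)$ and $\delta_z:=(0,(z-z_0)(X)')'$. For a pair $(\theta,t)$, write $\delta_F^\pm:=(F-F_0)(X,\theta)\pm(F-F_0)(X,t)$.

\begin{assumption}[Regularity conditions for the IV quantile model]\label{ass:ivqr}
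\leavevmode
\begin{enumerate}
\item $\Theta$ is compact and convex with diameter at most $C$, $\|D\|\le C$, and $\E[DD'\mid Z,X]\succeq c_0I$. Given $(D,Z,X)$, $Y$ has a density. At every point $D'\theta$ with $\theta\in\Theta$, this density lies in $[c_0,C]$ and the distribution function lies in $[c_0,1-c_0]$.
\item $\E[\tilde Z\tilde Z']\succeq c_0I$, and $\E[|x'\tilde Z|^{2q}\mid X]\le C$ for all unit vectors $x$.
\item With probability at least $1-\delta_N$, every $\widehat\eta_k$ lies in $T_N$. For each $(z,F)\in T_N$, $F$ takes values in $[0,1]$ and is $C$-Lipschitz in $\theta$, and for all pairs $(\theta,t)$,
\begin{gather*}
[\delta_z]_4\le\delta_N,\qquad [\delta_z]_2\le C(d_m/N)^{1/4},\qquad \E\|\delta_z\|^2\le Cd_mN^{-1/2},\\
\|\delta_z'v^\pm\|_2\le\delta_NN^{-1/4}\|v^\pm\|,\qquad \|\delta_F^+\|_2\le\delta_NN^{-1/4},\qquad\|\delta_F^-\|_2\le\delta_NN^{-1/4}\|\theta-t\|^{1/2}.
\end{gather*}
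\end{enumerate}
\end{assumption}

There is no relevance condition on the instruments. For fixed $d_m$, the conditions on $z$ follow from $L^4$ consistency and the $L^2$ rate $o(N^{-1/4})$. For growing $d_m$, that rate is needed only for the average instrument and in the directions $v^\pm$. The last condition holds, for example, if the gradient of $F_0$ in $\theta$ is estimated at that rate uniformly in $\theta$.

\begin{theorem}[DML inference in the misspecified IV quantile model]\label{thm:ivqr}
Under Assumption~\ref{ass:ivqr}, both conclusions of Theorem~\ref{thm:valid} hold. Suppose further that Assumption~\ref{ass:rate}(a) holds, and that $m$ has an extension to $\R^{d_\theta}$ whose partial derivatives of orders $1,\dots,d_\theta$ are continuous with norm at most $Cg$. Then
\[
\rad(\CS_N)=O_P(B^2r_N),\qquad r_N\asymp\frac1{g\sqrt N}+\Big(\frac{\Delta^2}{g^4N}\Big)^{1/3}+\Big(\frac{d_m}{g^4N^2}\Big)^{1/3}.
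\]
\end{theorem}

\begin{example}[No controls]\label{ex:design}
Let $\psi(\theta)=A(1\{Y\le D'\theta\}-\tau)$ and $\zeta=AA'$, for instruments $A$ with $[A]_{2q}\le C$ and $\E[AA']\succeq c_0I$. Suppose Assumption~\ref{ass:ivqr}(a) holds with $A$ in place of $(Z,X)$. The proof of Theorem~\ref{thm:ivqr} then verifies Assumptions~\ref{ass:rate}(b) and \ref{ass:lower}(a)--(b) with $\kappa=1/2$.

For instance, let $A$ be uniform on $\{-1,1\}^{d_m}$ with $d_m\ge2$, let $D\in\{-1,1\}$ have $\E[D\mid A]=gA_1$, and let $Y-2\Delta A_2$ be uniform on $[-1,1]$ and independent of $(A,D)$. Take $\tau=1/2$, $\Theta=[-1/4,1/4]$ and $\Delta\le1/4$. Then $m(\theta)=(g\theta/2,-\Delta,0,\dots,0)'$, so the remaining conditions hold as well. Corollary~\ref{cor:opt} therefore applies for every sequence $(g,\Delta,d_m)$ with $d_m\log N=o(N)$ and $r_N\to0$.
\end{example}

\section{Conclusion}\label{sec:conc}

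Comparing values of the GMM criterion gives misspecification-robust DML inference without derivatives, identification or a fixed number of moments. The resulting interval agrees with that of \citet{kang} in the linear, strongly identified case, and the confidence set attains the optimal rate \eqref{eq:rate} more generally. The results are asymptotic, and outside the linear case the set may be conservative. We have not determined optimal constants there, nor studied the finite-sample choice of $B$ and $M$.

\appendix
\section{Proofs}\label{app:proofs}

We write $d=d_m$ and take $N$ large. Uniform statements are proved along an arbitrary sequence of laws. When we study a batch in fold $k$, we condition on the observations outside that fold and work on the event $\widehat\eta_k\in T_N$. The nuisance is then a fixed $\eta\in T_N$, and the batches of the fold are independent. By Assumption~\ref{ass:weight}, the eigenvalues of $\Omega_\eta$ lie in $[c_0/2,2c_1]$, $[\zeta_\eta]_2\lesssim1$ and $\|\Ups_\eta-\Ups\|\lesssim\delta_N$. For independent random vectors $X,Y$ and a random matrix $H$ independent of them, we use
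\begin{equation}\label{eq:frob}
\|X'HY\|_2\le[X]_2\,[Y]_2\,(\E\|H\|_F^2)^{1/2},
\end{equation}
which follows from $\E[(X'HY)^2\mid H]=\tr(H'\E[XX']H\E[YY'])$.

\subsection{Proof of Proposition~\ref{prop:score}}

\begin{proof}
We have $\E[\varphi(x,\eta)]=(x^+)'m^-_\eta+(x^-)'m^+_\eta-(x^-)'\Omega_\eta x^+$. Multiplying out the last term of \eqref{eq:identity} gives the identity. At the true values, the derivatives in $x^\mp$ are $m^\pm-\Omega v^\pm=0$, and the derivative in $\eta$ is linear in those of $m^\pm_\eta$ and $\Omega_\eta$. For the pair $(\theta_0+hu,\theta_0)$, we have $\psi^-/h\to\partial_{\theta'}\psi(\theta_0)u$, $v^-/h\to\Ups Gu$, $\psi^+\to2\psi(\theta_0)$ and $v^+\to2\Ups m(\theta_0)$. Substitution gives the limit.
\end{proof}

\subsection{Two auxiliary lemmas}

\begin{lemma}[The inverse weight]\label{lem:inverse}
Suppose Assumption~\ref{ass:weight} holds. For one part of a batch, let $H:=\widehat\Ups-\Ups_\eta$, and let $\bar\xi$ be the average of $\zeta_\eta-\Omega_\eta$. Then
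\[
\|\E H\|\lesssim N^{-1},\qquad [H+\Ups_\eta\bar\xi\,\Ups_\eta]_2\lesssim\varepsilon_Nn^{-1/2}.
\]
Consequently $[H]_2\lesssim n^{-1/2}$, $\E\|Hx\|^2\lesssim\|x\|^2d/n$ for all $x$, and $\E\|H\|_F^2\lesssim d^2/n$.
\end{lemma}

\begin{proof}
Symmetrization does not increase the norms, so we may omit it. Let $U:=I-\gamma\Omega_\eta$ and $\xi_j:=\bar\zeta_j-\Omega_\eta$, and let $p:=n/(3M)$ be the block size. Then $[\xi_j]_2^2\lesssim1/p$, and summing over a basis gives $\E\|\xi_jx\|^2\lesssim\|x\|^2d/p$, where $d/p=3\varepsilon_N^2$. Since $\|U\|\le1-\gamma c_0/2$,
\[
\E\|(U-\gamma\xi_j)x\|^2=\|Ux\|^2+\gamma^2\E\|\xi_jx\|^2\le\varrho^2\|x\|^2,\qquad\varrho:=1-\gamma c_0/4 .
\]
Sorting the terms of the product by the first and last position of a factor $\xi$ gives
\begin{gather*}
\prod_{j=1}^k(U-\gamma\xi_j)=U^k-\gamma\sum_{i=1}^kU^{i-1}\xi_iU^{k-i}+\Gamma_k,\\
\Gamma_k:=\gamma^2\sum_{i<j\le k}U^{i-1}\xi_i\Big\{\prod_{i<l<j}(U-\gamma\xi_l)\Big\}\xi_jU^{k-j}.
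\end{gather*}
For unit vectors $x,y$, the summands of $x'\Gamma_ky$ are centred and uncorrelated, and each has variance $\lesssim\gamma^4\varrho^{2k}d/p^2$. Hence $[\Gamma_k]_2\lesssim k\gamma^2\varrho^k\sqrt d/p$. Each of the $M$ cyclic shifts of $\Gamma_k$ is independent of all but at most $2k$ of them. Their total contribution to $\widehat\Ups$ therefore has $[\cdot]_2$ norm of order at most
\[
\gamma\sum_{k\ge2}\sqrt{k/M}\;k\gamma^2\varrho^k\frac{\sqrt d}p\lesssim\frac{\sqrt{\gamma d/p}}{\sqrt{Mp}}\lesssim\varepsilon_Nn^{-1/2}.
\]
In the linear terms, averaging over shifts replaces each $\xi_i$ by $\bar\xi$. We have $\gamma\sum_{k\ge0}U^k=\Ups_\eta$ and $\gamma^2\sum_{k\ge1}\sum_{i\le k}U^{i-1}\bar\xi U^{k-i}=\Ups_\eta\bar\xi\,\Ups_\eta$. The terms with $k>M$ in these two series have total $[\cdot]_2$ norm $\lesssim(1+\gamma M)\varrho^M\lesssim e^{-c_0\gamma M/8}\le N^{-1}$ by \eqref{eq:tuning}. As $N^{-1}\le\varepsilon_Nn^{-1/2}$, both displayed claims follow. The consequences follow from $[\bar\xi]_2\lesssim n^{-1/2}$ and summation over a basis.
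\end{proof}

Since $\widehat\Ups_j$ is symmetric,
\begin{equation}\label{eq:trilinear}
\widehat\Lambda_b=\frac16\sum_{(i,j,k)}(\bar\psi^-_i)'\widehat\Ups_j\bar\psi^+_k .
\end{equation}
This expression and the quantities $\Lambda,\varphi,\omega,\varsigma,V_1,V_2$ make sense for any two functions $\psi^-_\eta$ and $\psi^+_\eta$. The next lemma is stated in that generality.

\begin{lemma}[Expansion in one batch]\label{lem:batch}
Suppose Assumption~\ref{ass:weight} holds and $(\psi^-_\eta,\psi^+_\eta)$ satisfies the bounds in Assumption~\ref{ass:pair}(a)--(c). Let
$s:=n^{-1/2}\big(\|m^-\|+\omega\|m^+\|+\omega\sqrt{d/n}\big)$.
Then $\widehat\Lambda_b=\Lambda+L_b+R_b$, where $L_b$ is a centred function of batch $b$ that does not involve $\eta$, and
\begin{gather*}
\Var(L_b)=\frac{V_1}n+\frac{3V_2}{4n^2},\qquad\|L_b\|_q\lesssim s,\qquad
|\E R_b|\lesssim\frac{\delta_Ns}{\sqrt B},\qquad\|R_b\|_2\lesssim(\delta_N+\varepsilon_N)s .
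\end{gather*}
Moreover, $L_b$ is the batch average of $\varphi-\E\varphi$ plus a centred term with $L^2$ norm $\lesssim\omega\sqrt d/n$.
\end{lemma}

\begin{proof}
In one summand of \eqref{eq:trilinear}, write $\bar\psi^\pm=m^\pm_\eta+E^\pm_\eta$ and $\widehat\Ups=\Ups_\eta+H$. The errors $E^-_\eta$, $H$ and $E^+_\eta$ are independent, with $[E^-_\eta]_2\lesss\omega n^{-1/2}$ and $[E^+_\eta]_2\lesssim n^{-1/2}$. Also $\|m^-_\eta\|\lesssim\omega$, $\|m^+_\eta\|\lesssim1$, and $\|m^-_\eta\|+\omega\|m^+_\eta\|\lesssim\varsigma\le\sqrt n\,s$.

By Lemma~\ref{lem:inverse} and \eqref{eq:frob}, the terms $(E^-_\eta)'Hm^+_\eta$, $(m^-_\eta)'HE^+_\eta$ and $(E^-_\eta)'HE^+_\eta$ have $L^2$ norms $\lesssim\sqrt{d/n}\,s\le\varepsilon_Ns$. In $(m^-_\eta)'Hm^+_\eta$ we may replace $H$ by $-\Ups_\eta\bar\xi\,\Ups_\eta$, at a cost $\lesssim\varepsilon_Ns$. Averaging over the six permutations, we obtain $\|\widehat\Lambda_b-\Lambda_\eta-L_{b,\eta}\|_2\lesssim\varepsilon_Ns$, where
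\[
L_{b,\eta}:=\frac1n\sum_{i\in\text{batch }b}\big(\varphi_\eta(W_i)-\E\varphi_\eta\big)+\frac16\sum_{i\ne k}(E^-_{\eta,i})'\Ups_\eta E^+_{\eta,k}.
\]
Here $\varphi_\eta:=\varphi((v_\eta^-,v_\eta^+),\eta)$ with $v^\pm_\eta:=\Ups_\eta m^\pm_\eta$, and the second sum runs over the three parts.

Set $L_b:=L_{b,\eta_0}$. Assumption~\ref{ass:pair}(b) gives $\|v^-_\eta-v^-\|+\omega\|v^+_\eta-v^+\|\lesssim\delta_N\varsigma$, and hence $\|\varphi_\eta-\varphi\|_2\lesssim\delta_N\varsigma$. In the second sum, we change one factor at a time and use \eqref{eq:frob}, which gives a difference $\lesssim\delta_N\omega\sqrt d/n$. Thus $\|L_{b,\eta}-L_b\|_2\lesssim\delta_Ns$. By independence, $\E\widehat\Lambda_b=\Lambda_\eta+(m^-_\eta)'(\E H)m^+_\eta$. Assumption~\ref{ass:pair}(c), Lemma~\ref{lem:inverse} and $\varsigma/\sqrt N\le s/\sqrt B$ now give both bounds on $R_b$.

The linear term of $L_b$ and the contributions of the three unordered pairs of parts are uncorrelated. Each pair contributes the variance $V_2/\{36(n/3)^2\}$, which gives the formula for $\Var(L_b)$. The last claim of the lemma follows from \eqref{eq:frob}.

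By Rosenthal's inequality, a centred average of $n$ copies of a scalar $X$ has $L^q$ norm $\lesssim n^{-1/2}\|X\|_2+n^{1/q-1}\|X\|_q$. Since $nh_N\ge1$, Assumption~\ref{ass:pair}(a) yields $[E^-]_q\lesssim\omega n^{-1/2}$ and $[E^+]_q\lesssim n^{-1/2}$. Together with $[\zeta]_q\le C$, this bounds the $L^q$ norm of the linear term by a multiple of $s$. Conditioning on $E^+$ and applying Minkowski's inequality to $\|E^+\|^2$ gives $\|(E^-)'\Ups E^+\|_q\lesssim[E^-]_q\sqrt d\,[E^+]_q\lesssim s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}

\begin{proof}
Take any sequence of laws, estimands $\theta_0$ and non-random points $t\in\Theta_N$ with $\|t-\theta_0\|\ge h_N$. If $\omega=0$, then $\psi^-_\eta=0$ almost surely for $\eta\in T_N$, so every $\widehat\Lambda_b$ vanishes and the comparison accepts. Otherwise, Assumption~\ref{ass:pair}(d) and Lemma~\ref{lem:batch} give $\Var(L_b)\asymp s^2$. Under the first alternative in (d), this uses $s\lesssim\omega/\sqrt n$.

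The $L_b$ are i.i.d.\ over all batches, and $\|L_b\|_q\lesssim s$. Lyapunov's theorem applies to their mean, and $\sd^2L_b/\Var(L_b)\to1$ in probability by uniform integrability. Within each fold, the $R_b$ are conditionally i.i.d. Applying the Chebyshev and Markov inequalities in each of the $K$ folds gives $\ave R_b=o_P(s/\sqrt B)$ and $\ave R_b^2=o_P(s^2)$. As $\sd$ is a seminorm,
\begin{equation}\label{eq:tstat}
\frac{\sqrt B\,(\ave\widehat\Lambda_b-\Lambda)}{\sd\widehat\Lambda_b}\ \overset d\longrightarrow\ N(0,1).
\end{equation}
Because $\Lambda=Q(\theta_0)-Q(t)\le0$, each comparison in \eqref{eq:near} rejects $\theta_0$ with probability at most $a/2+o(1)$. This is uniform in $t$, so it also holds after conditioning on an independent $u$.

For \eqref{eq:far}, condition on all observations outside the batches in $\cJ_2$. This fixes $\widehat\eta_1$ and $\widetilde\theta$, which lie in $T_N$ and $\Theta_N$ with probability tending to one. The same argument gives \eqref{eq:tstat} over $\cJ_2$, with $|\cJ_2|$ in place of $B$, uniformly in the fixed values. Rejection requires that statistic to exceed $|\cJ_2|^{1/2}\to\infty$, so it has probability $o(1)$. The union bound proves \eqref{eq:valid}.

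If the last claim failed, there would be $B_j\to\infty$ and arbitrarily large $N_j$ at which the coverage is below $1-a-\epsilon$. Choosing $N_j$ so large that $\varepsilon_{N_j}\le1/j$ and $B_j^3\le N_j$ contradicts the argument above, applied along this subsequence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

\begin{proof}
\emph{Step 1: the estimators.} By linearity,
\[
\widehat Q_b(\theta_0+x)-\widehat Q_b(\theta_0)=2x'S_b+x'J_bx,
\]
where $J_b$ is symmetric. For a coordinate vector $e$, $e'S_b$ is \eqref{eq:trilinear} for the two functions $\psi^a_\eta e$ and $\psi_\eta(\theta_0)$. For them $\omega\asymp\varsigma\asymp1$, $\Lambda=0$ and $\varphi=e'\psi^*$. Assumption~\ref{ass:linear} gives
\begin{equation}\label{eq:linbias}
\|G_\eta'\Ups_\eta m_\eta(\theta_0)\|\lesssim\delta_NN^{-1/2},\qquad\|G_\eta'\Ups_\eta G_\eta-J\|\lesssim\delta_N,
\end{equation}
so Lemma~\ref{lem:batch} applies. As $d/n\to0$, $S_b$ is the batch average of $\psi^*$ plus a remainder with conditional mean $o(N^{-1/2})$ and conditional $L^2$ norm $o(n^{-1/2})$. Expanding $J_b$ in the same way, every term that contains an error has $L^2$ norm $\lesssim n^{-1/2}$. Hence the conditional $L^2$ norm of $J_b-J$ is $\lesssim\delta_N+n^{-1/2}$.

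It follows that, over each of $\{1,\dots,B\}$, $\cJ_1$ and $\cJ_2$:
\begin{itemize}
\item the mean of $S_b$ equals the corresponding sample mean of $\psi^*$ plus $o_P(N^{-1/2})$;
\item the sample covariance matrix of $S_b$ is $(\Sigma+o_P(1))/n$;
\item the root mean square of $\|J_b-J\|$ is $O_P(\delta_N+n^{-1/2})$.
\end{itemize}
Minimizing the quadratics gives the expansion of $\widehat\theta$, and $\widetilde\theta-\theta_0=O_P(N^{-1/2})$.

\emph{Step 2: Assumption~\ref{ass:pair}.} Let $\Theta_N$ be the ball of radius $(\delta_NN)^{-1/2}=o(1)$ around $\theta_0$. It contains $\widetilde\theta$ with probability tending to one. For $t=\theta_0+x\in\Theta_N$, we have $\psi^-_\eta=-\psi^a_\eta x$ and $\psi^+_\eta=2\psi_\eta(\theta_0)+\psi^a_\eta x$. So $\omega\asymp\varsigma\asymp\|x\|$, and (a) and (b) hold. By \eqref{eq:linbias},
\[
|\Lambda_\eta-\Lambda|\lesssim\delta_NN^{-1/2}\|x\|+\delta_N\|x\|^2\lesssim\delta_N^{1/2}\varsigma N^{-1/2},
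\]
which is (c). Finally $\|\varphi+2x'\psi^*\|_2\lesssim\|x\|^2$, so $V_1\gtrsim\omega^2$, which is (d).

\emph{Step 3: the end points.} With $x=\theta-\widetilde\theta$,
\[
\widehat\Lambda_b(\theta,\widetilde\theta)=2x'S_b+x'J_bx+2x'J_b(\widetilde\theta-\theta_0).
\]
Therefore, with remainder coefficients that are uniform in $x$,
\begin{align*}
\ave_{\cJ_2}\widehat\Lambda_b&=x'Jx+o_P(1)\|x\|^2+O_P(N^{-1/2})\|x\|,\\
\sd_{\cJ_2}\widehat\Lambda_b&=(2+o_P(1))\sqrt{x'\Sigma x/n}+o_P(1)\|x\|^2 .
\end{align*}
So \eqref{eq:far} confines $\theta$ to a ball of radius $O_P(n^{-1/2})$ around $\theta_0$. Since $n/N\to0$, it also accepts every point in any given ball of radius $O_P(N^{-1/2})$ around $\theta_0$, with probability tending to one. Next,
\[
\widehat\Lambda_b(\theta,\theta\pm h_Nu)=\mp2h_Nu'\{S_b+J_b(\theta-\theta_0\pm h_Nu/2)\}.
\]
On the first ball, its standard deviation is uniformly $2h_N(1+o_P(1))\sqrt{u'\Sigma u/n}$. As $h_N=o(N^{-1/2})$, the two inequalities \eqref{eq:near} there read
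\[
\mp u'(\ave J_b)(\theta-\widehat\theta)\le z_a\sqrt{u'\Sigma u/N}+o_P(N^{-1/2}).
\]
If $d_\theta=1$, dividing by $\ave J_b=J+o_P(1)$ gives the result. Otherwise, the extra conditions give $\|J^{-1}\ell\|\,u'\ave J_b=\ell'+o_P(B^{-1/2})$. Since $\|\theta-\widehat\theta\|=O_P(\sqrt{B/N})$, the inequalities become
\[
\mp\ell'(\theta-\widehat\theta)\le z_a\sqrt{\ell'\sigma^2\ell/N}+o_P(N^{-1/2}).
\]
Up to $o_P(N^{-1/2})$, these limits are reached on the line through $\widehat\theta$ in the direction $\ell$, at points that \eqref{eq:far} accepts.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We use two standard maximal inequalities. Let $\mathbb P_1$ and $\mathbb P_2$ be the empirical measures of independent samples of size $n/3$. For a VC-type class of functions $f$ with envelope $\bar f$, in one and two arguments respectively,
\begin{equation}\label{eq:maximal}
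\E\sup_f|(\mathbb P_1-P)f|^2\lesssim\frac{\|\bar f\|_2^2}n,\qquad
\E\sup_f\big|\{(\mathbb P_1-P)\otimes(\mathbb P_2-P)\}f\big|\lesssim\frac{\|\bar f\|_2}n .
\end{equation}
The first is \citet[Theorem~2.14.1]{vdvw}. For the second, symmetrize each sample. Given the data, the result is a Rademacher chaos of order two, whose increments have sub-exponential norm $\lesssim n^{-1}\|f-\tilde f\|_{L^2(\mathbb P_1\otimes\mathbb P_2)}$. Chaining bounds its expected supremum by a multiple of $n^{-1}\|\bar f\|_{L^2(\mathbb P_1\otimes\mathbb P_2)}$ \citep[Section~5.1]{delapena}, and Jensen's inequality completes the bound. The VC-type property is preserved by sums, products and multiplication by a fixed function.

\emph{Step 1: a modulus bound.} Fix $r\in[N^{-1/2},C]$, and consider the pairs $(\theta,\theta_0)$ with $\theta\in\Theta(r)$. Suprema below are over these $\theta$. Decompose a summand of \eqref{eq:trilinear} as in Lemma~\ref{lem:batch}. Its deviation from $\Lambda_\eta$ is
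\begin{equation}\label{eq:four}
(m^-_\eta)'Hm^+_\eta+(m^-_\eta)'\widehat\Ups E^+_\eta+(E^-_\eta)'\widehat\Ups m^+_\eta+(E^-_\eta)'\widehat\Ups E^+_\eta .
\end{equation}
By Assumption~\ref{ass:rate}(c), $m^-_\eta$ and $m^+_\eta$ lie in the images of the unit ball under $\Xi$ and $\Xi^+:=\sqrt2\,[\,2m_\eta(\theta_0)\ \ \Xi\,]$. Here $\|\Xi^+\|_F\lesssim\Delta+\sqrt{d/N}+\mu(r)\lesssim1$, and $r^\kappa\|\Xi^+\|_F\lesssim\mu(r)$.

The first term of \eqref{eq:four} is at most $\|\Xi'H\Xi^+\|_F$ in absolute value. By Lemma~\ref{lem:inverse}, this has mean $\lesssim\mu(r)/\sqrt n$.

For fixed $x$, Assumption~\ref{ass:rate}(b) and \eqref{eq:maximal} give
\[
\E\sup|x'E^+_\eta|^2\lesssim\|x\|^2/n,\qquad\E\sup|x'E^-_\eta|^2\lesssim r^{2\kappa}\|x\|^2/n .
\]
Condition on $\widehat\Ups$, apply these bounds to the columns of $\widehat\Ups\Xi$ and $\widehat\Ups\Xi^+$ respectively, and sum over columns. Since $\E\|\widehat\Ups x\|^2\lesssim\|x\|^2$, the second and third terms have expected suprema $\lesssim\mu(r)/\sqrt n$.

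Given $\widehat\Ups$, the fourth term is a sum of boundedly many processes of the second kind in \eqref{eq:maximal}. Their envelopes are $2|A_{l,\eta}(w_1)'\widehat\Ups A_{l',\eta}(w_2)|R_r(w_1)R(w_2)$, with norms $\lesssim r^\kappa\|\widehat\Ups\|_F$ by \eqref{eq:frob}. Its expected supremum is therefore $\lesssim r^\kappa\sqrt d/n$.

Each of the four bounds is $\lesssim B\mu(r)/\sqrt N$. Define
\[
\mathcal Z(\theta):=\max_{b\le B}\big|\widehat\Lambda_b(\theta,\theta_0)-Q(\theta)+Q(\theta_0)\big|
\]
when all $\widehat\eta_k\in T_N$, and $\mathcal Z:=0$ otherwise. Adding the bias in Assumption~\ref{ass:rate}(d) and summing over $b$,
\begin{equation}\label{eq:modulus}
\E\sup_{\Theta(r)}\mathcal Z\lesssim B^2\mu(r)/\sqrt N .
\end{equation}
This extends to $r>C$, because then $\Theta(r)=\Theta(C)$ and $\mu$ is increasing.

\emph{Step 2: peeling.} Let $\bar r:=\lambda B^2r_N$ with $\lambda\ge1$. By \eqref{eq:balance}, $\mu(r)/\sqrt N\le g^2rr_N$ for $r\ge r_N$. Apply \eqref{eq:modulus} and Markov's inequality at $r=2^j\bar r$, $j\ge1$, and sum. Outside an event of probability $\lesssim1/\lambda$,
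\[
\mathcal Z(\theta)\le\tfrac18c_0g^2\big(\|\theta-\theta_0\|\vee\bar r\big)^2\qquad\text{for all }\theta\in\Theta .
\]
Suppose this holds and all $\widehat\eta_k\in T_N$. Since $Q(\widetilde\theta)-Q(\theta_0)\le\mathcal Z(\widetilde\theta)+N^{-2}$ and $g^2\bar r^2\ge1/N$, Assumption~\ref{ass:rate}(a) gives $\|\widetilde\theta-\theta_0\|\le\bar r$ and $Q(\widetilde\theta)-Q(\theta_0)\le c_0g^2\bar r^2/4$. The same is true of $\widehat\theta$.

Each $\widehat\Lambda_b(\theta,\widetilde\theta)$ is within $\mathcal Z(\theta)+\mathcal Z(\widetilde\theta)$ of $Q(\theta)-Q(\widetilde\theta)$. The inequality in \eqref{eq:far} thus implies $Q(\theta)-Q(\widetilde\theta)\le2\mathcal Z(\theta)+2\mathcal Z(\widetilde\theta)$. If $\|\theta-\theta_0\|\ge\bar r$, this gives $Q(\theta)-Q(\theta_0)\le\frac34c_0g^2\|\theta-\theta_0\|^2$, contradicting Assumption~\ref{ass:rate}(a). Hence $\rad(\CS_N)\le\bar r+h_N\le2\bar r$.
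\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Write $P=P_N$. Let $h:=\lambda r_N$, with $\lambda\in(0,1)$ chosen below, and fix $t\in\Theta$ at distance $h$ from $\theta_0$. Split $\mu=\mu_1+\mu_2$, where $\mu_1(r):=gr+\Delta r^\kappa$ and $\mu_2(r):=r^\kappa\sqrt{d/N}$. We construct laws that are hard to distinguish from $P$ and under which $t$ has a smaller criterion value than every point near $\theta_0$. Hidden constants do not depend on $\lambda$.

\emph{Step 1: perturbations.} For the pair $(\theta,\theta_0)$, denote the comparison score by $\varphi_\theta$, and let $y^\pm_\theta:=\psi^\pm-\zeta v^\pm$, which is centred. If $\E\chi=0$ and $|\chi|\le1/2$, then $d\tilde P=(1+\chi)dP$ lies in $\cN(P)$. Because $\zeta\succeq0$, its inverse weight $\tilde\Ups$ has eigenvalues $\asymp1$. The identity \eqref{eq:identity}, applied under $\tilde P$ with $x^\pm=v^\pm$, gives
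\begin{equation}\label{eq:perturb}
\tilde Q(\theta)-\tilde Q(\theta_0)=Q(\theta)-Q(\theta_0)+\E[\chi\varphi_\theta]+\E[\chi y^-_\theta]'\,\tilde\Ups\,\E[\chi y^+_\theta].
\end{equation}
Call the last two terms the linear and the quadratic term. On $\Theta(r)$, Assumption~\ref{ass:lower} bounds them by multiples of $\|\chi\|_2\,\mu_1(r)$ and $\|\chi\|_2^2\,r^\kappa$ respectively. Also, $\varphi_\theta-\varphi_{\bar\theta}$ is the comparison score of the pair $(\theta,\bar\theta)$, so on $\Theta(h)$,
\begin{equation}\label{eq:incr}
\|\varphi_\theta-\varphi_{\bar\theta}\|_2\lesssim g\|\theta-\bar\theta\|+(\Delta+gh)\|\theta-\bar\theta\|^\kappa .
\end{equation}

For a centred variable $S$ and $0<\beta\le d^{1/4}N^{-1/2}$, let $\chi(\beta S)$ be $\beta S$ clipped to $[-1/4,1/4]$ and then centred. The map $\chi(\cdot)$ is odd and $1$-Lipschitz in $L^2$. If $\|S\|_q\lesssim h^{1/q-1/2}$, then
\begin{equation}\label{eq:clip}
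\|\chi(\beta S)-\beta S\|_2^2\lesssim\beta^q\|S\|_q^q\lesssim\beta^2(\beta^2/h)^{q/2-1}=o(\beta^2),
\end{equation}
since $h\ge\lambda N^{-1/2}$ and $d=o(N)$.

\emph{Step 2: the case $\mu_1(h)\le\lambda_0\mu_2(h)$.} The constant $\lambda_0>0$ is fixed in this step. The vector $X:=(h^{-\kappa}(y^-_t)',(y^+_t)')'$ has a covariance matrix $\Sigma_X$ with eigenvalues $\asymp1$, by Assumption~\ref{ass:lower}(a)--(b). Let $S:=[-I\ \ I]\,\Sigma_X^{-1}X\in\R^d$. Then
\[
\E[y^-_tS']=-h^\kappa I,\qquad\E[y^+_tS']=I,\qquad[S]_2\lesssim1,\qquad[S]_q\lesssim h^{1/q-1/2}.
\]
Draw $\xi$ uniformly from the unit sphere of $\R^d$. Put $\chi_\xi:=\chi(\beta\,\xi'S)$ and $dP_\xi:=(1+\chi_\xi)dP$, where $\beta:=\tau_0d^{1/4}N^{-1/2}$ and $\tau_0\in(0,1)$.

We use concentration on the sphere: an odd, $L$-Lipschitz function $f$ satisfies $\log\E_\xi e^{sf(\xi)}\lesssim s^2L^2/d$ for all $s$ \citep[Theorem~5.1.4]{vershynin}. For any $Y\in L^2(P)$, the function $\xi\mapsto\E[\chi_\xi Y]$ is odd and has Lipschitz constant $\lesssim\beta\|Y\|_2$. With $\bar\xi$ an independent copy of $\xi$, the likelihood ratio of $\E_\xi P_\xi^N$ to $P^N$ therefore has second moment
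\[
\E_{\xi,\bar\xi}\big(1+\E[\chi_\xi\chi_{\bar\xi}]\big)^N\le\E_{\xi,\bar\xi}\exp\big(N\E[\chi_\xi\chi_{\bar\xi}]\big)\le\exp\big(O(N^2\beta^4/d)\big)=\exp\big(O(\tau_0^4)\big).
\]
Fix $\tau_0$ so that the total variation distance between these two laws is at most $\epsilon/2$.

By \eqref{eq:clip}, uniformly in $\xi$, $\E[\chi_\xi y^-_t]=-\beta h^\kappa(\xi+o(1))$ and $\E[\chi_\xi y^+_t]=\beta(\xi+o(1))$. So the quadratic term at $t$ is at most $-\Gamma$, for a number
\[
\Gamma\asymp\beta^2h^\kappa=\tau_0^2\mu_2(h)/\sqrt N .
\]
As a process in $\theta$, the linear term vanishes at $\theta_0$ and has sub-Gaussian increments of scale $\lesssim\beta d^{-1/2}\|\varphi_\theta-\varphi_{\bar\theta}\|_2$. Dudley's entropy bound \citep[Theorem~8.1.3]{vershynin} and \eqref{eq:incr} give
\[
\E_\xi\sup_{\theta\in\Theta(h)}\big|\E[\chi_\xi\varphi_\theta]\big|\lesssim\beta d^{-1/2}\mu_1(h)\le\tau_0\lambda_0\mu_2(h)/\sqrt N .
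\]
Fix $\lambda_0$ so small that this supremum is at most $\Gamma/4$ for a set of $\xi$ of probability at least $1-\epsilon/2$. Call the corresponding laws $P_\xi$ \emph{good}.

\emph{Step 3: the case $\mu_1(h)>\lambda_0\mu_2(h)$.} For the pair $(t,\theta_0)$, we have $\|m^+\|\ge2\Delta-\|m^-\|$. Assumption~\ref{ass:lower} then gives $\Var(\varphi_t)^{1/2}\asymp\|m^-\|+h^\kappa\|m^+\|\asymp\mu_1(h)$. Let
\[
S:=-(\varphi_t-\E\varphi_t)/\Var(\varphi_t)^{1/2},\qquad\chi:=\chi(\beta S),\qquad\beta:=\tau_1N^{-1/2}.
\]
Again $\|S\|_q\lesssim h^{1/q-1/2}$. By \eqref{eq:clip}, the linear term at $t$ is at most $-\Gamma$, where now $\Gamma\asymp\tau_1\mu_1(h)/\sqrt N$. On $\Theta(h)$, the quadratic term has absolute value $\lesssim\tau_1^2h^\kappa/N\le\tau_1^2\mu_1(h)/(\lambda_0\sqrt N)$. The likelihood ratio of $\tilde P^N$ to $P^N$ has second moment at most $e^{\tau_1^2}$. Fix $\tau_1\in(0,1)$ so that the bound on the quadratic term is at most $\Gamma/4$ and the total variation distance is at most $\epsilon/2$. Call this single law good.

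\emph{Step 4: conclusion.} In both cases $\Gamma\ge c_*\mu(h)/\sqrt N$, with $c_*>0$ not depending on $\lambda$. Since $\mu(h)\ge\lambda\mu(r_N)$, \eqref{eq:balance} gives
\[
Q(t)-Q(\theta_0)\le Cg^2h^2\le4C\lambda\,\mu(h)/\sqrt N .
\]
Choose $\lambda$ so that this is at most $\Gamma/4$. By \eqref{eq:perturb}, every good law has $\tilde Q(t)-\tilde Q(\theta_0)\le-\Gamma/2$. For $\theta\in\Theta(\lambda_1h)$ with $\lambda_1\in(0,1)$, the bounds of Step~1 and $Q(\theta)\ge Q(\theta_0)$ give
\[
\tilde Q(\theta)-\tilde Q(\theta_0)\ge-\Gamma/4-O(\lambda_1^\kappa)\,\Gamma>-\Gamma/2
\]
once $\lambda_1$ is a small constant. The function $\tilde Q$ is continuous on the compact set $\Theta$, so it has a minimizer, which must lie outside $\Theta(\lambda_1h)$. Validity then gives $\rad(\CS)\ge\lambda_1h$ with probability at least $1-a-o(1)$, uniformly over good laws. Discarding the other laws costs at most $\epsilon/2$, and passing to $P^N$ costs at most $\epsilon/2$. This proves the bound with $c=\lambda\lambda_1$.

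For the last statement, note that on $\cN(P)$ every $L^q$ norm, every variance and the matrix $\Omega$ change by at most a factor of two. So Assumptions~\ref{ass:weight} and \ref{ass:lower}(a)--(b) hold throughout $\cN(P)$, with other constants. They give $\omega\asymp\|\theta-t\|^\kappa$ for every pair, hence Assumption~\ref{ass:pair}(a). They also give the lower bound on $V_1$ in the second alternative of Assumption~\ref{ass:pair}(d). If $\Sigma_\pm$ is the covariance matrix of $((\psi^-)'/\omega,(\psi^+)')'$, its eigenvalues are $\gtrsim1$, and
\begin{equation}\label{eq:v2}
V_2=\omega^2\,\bigg\|\Sigma_\pm^{1/2}\begin{pmatrix}0&\Ups\\\Ups&0\end{pmatrix}\Sigma_\pm^{1/2}\bigg\|_F^2\gtrsim\omega^2d .
\end{equation}
Parts (b) and (c) of Assumption~\ref{ass:pair} are trivial without a first step.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ivqr}}

\begin{proof}
We verify Assumptions~\ref{ass:weight}, \ref{ass:pair} and \ref{ass:rate}, up to constants and with $\Theta_N=\Theta$. Let $A:=(1,\tilde Z')'$, so that $\Omega=\E[AA']$ has eigenvalues $\asymp1$, and $[\zeta]_q\lesssim1$. Fix a pair $(\theta,t)$ at distance $h$, and put $\rho^\pm:=1\{Y\le D'\theta\}\pm1\{Y\le D't\}$.

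\emph{Moments and non-degeneracy.} We have $\E[|\rho^-|\mid Z,X]\lesssim h$, and $F_0$ is Lipschitz in $\theta$. Hence $[\psi^-]_2\lesssim h^{1/2}$, $[\psi^-]_q\lesssim h^{1/q}$ and $[\psi^+]_q\lesssim1$.

The differences $\psi^\pm-A\rho^\pm$ and the weight $\zeta$ are functions of $(Z,X)$. Given $(D,Z,X)$, the outcome lies below both thresholds, between them, or above both, with probabilities at least $c_0$, $c_0|D'(\theta-t)|$ and $c_0$. For numbers $\alpha$ and $\beta$, the variable $\alpha h^{-1/2}\rho^-+\beta\rho^+$ then takes the values $2\beta$, $\beta\pm\alpha h^{-1/2}$ and $0$. Its conditional variance is therefore $\gtrsim\beta^2+\alpha^2|D'(\theta-t)|/h$. Also $\E[|D'(\theta-t)|\mid Z,X]\ge c_0h/C$. Taking $\alpha=x'A$ and $\beta=y'A$ proves the inequality in Assumption~\ref{ass:lower}(b) with $\kappa=1/2$. Thus $\omega\asymp h^{1/2}$, and Assumption~\ref{ass:pair}(a) and (d) follow, using \eqref{eq:v2}.

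\emph{The first step.} Multiplying out the products and conditioning on $X$ gives
\begin{gather*}
[\zeta_\eta-\zeta]_2\lesssim[\delta_z]_2+[\delta_z]_4^2,\qquad[\psi^+_\eta-\psi^+]_2\lesssim[\delta_z]_2+\|\delta_F^+\|_2,\\
[\psi^-_\eta-\psi^-]_2\lesssim h^{1/2}[\delta_z]_2+\|\delta_F^-\|_2,\qquad
m^\pm_\eta-m^\pm=\E[\delta_z\delta_F^\pm],\qquad\Omega_\eta-\Omega=\E[\delta_z\delta_z'].
\end{gather*}
Since $\|\E[\delta_z\delta_F^\pm]\|\le[\delta_z]_2\|\delta_F^\pm\|_2$, Assumptions~\ref{ass:weight} and \ref{ass:pair}(b) follow. By \eqref{eq:identity} with $x^\pm=v^\pm$,
\[
\Lambda_\eta-\Lambda=\E\big[(\delta_z'v^+)\delta_F^-+(\delta_z'v^-)\delta_F^+-(\delta_z'v^-)(\delta_z'v^+)\big]+(b^-)'\Ups_\eta b^+,
\]
where $b^\pm:=\E[\delta_z(\delta_F^\pm-\delta_z'v^\pm)]$. The expectation is $O\big(\delta_N^2N^{-1/2}(\|m^-\|+\omega\|m^+\|)\big)$. Moreover, $\|b^-\|\lesssim\delta_N\omega d^{1/4}N^{-1/2}$ and $\|b^+\|\lesssim\delta_Nd^{1/4}N^{-1/2}$. So $|\Lambda_\eta-\Lambda|\lesssim\delta_N^2\varsigma N^{-1/2}$, which is Assumption~\ref{ass:pair}(c). Theorem~\ref{thm:valid} now applies.

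\emph{The rate.} The moment function is a sum of two terms of the form in Assumption~\ref{ass:rate}(b). Their residuals are built from indicators of half-spaces and functions that are Lipschitz in $\theta$. The classes are thus of VC type, with a constant $R$ and $R_r=Cr+\sup_{\theta\in\Theta(r)}|1\{Y\le D'\theta\}-1\{Y\le D'\theta_0\}|$. As $\E[R_r^2\mid Z,X]\lesssim r$, part (b) holds with $\kappa=1/2$. Part (d) follows from the first-step bounds above, because $\varsigma\lesssim\mu(r)$ for pairs $(\theta,\theta_0)$ with $\theta\in\Theta(r)$.

For (c), consider $f(x):=m(\theta_0+rx)-m(\theta_0)$ on the unit ball. Point evaluations are uniformly bounded on the $L^2$ Sobolev space of order $d_\theta$ on that ball. Expand the coordinates of $f$ in an orthonormal basis of their span in this space. This gives $f(x)=\Xi_1e(x)$ with $\sup_x\|e(x)\|\lesssim1$, where $\|\Xi_1\|_F$ equals the Sobolev norm of $f$ and is $\lesssim gr$. Next, $\E[\delta_z\delta_F^-]$ lies in the image of the unit ball under $\Xi_2:=\delta_NN^{-1/4}r^{1/2}\,\E[\delta_z\delta_z']^{1/2}$, and $\|\Xi_2\|_F\lesssim r^{1/2}\sqrt{d/N}$. A constant multiple of $[\,\Xi_1\ \ \Xi_2\,]$ therefore serves as $\Xi$, and Theorem~\ref{thm:upper} applies.
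\end{proof}

\end{document}
```

One typo to fix before compiling: in the second sentence of the proof of Lemma 2, `\lesss` should be `\lesssim`.
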